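# Learning Log-Concave Densities, Entropies and Volume Radii in Polynomial Time via Calibrated Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn an unknown log-concave density on $\mathbb R^d$ from independent samples when error is measured per coordinate. For every fixed $\varepsilon>0$, we give an algorithm that runs in time polynomial in $d$. It returns a density within KL divergence $\varepsilon d$ of the truth, the entropy up to $\pm\varepsilon d$, and a polynomial map that approximately transports a Gaussian to the data. No smoothness or strong log-concavity is assumed. In particular, the volume radius of a convex body has a polynomial-time approximation scheme that uses only uniform random points, which answers a question of Eldan. The main step shows that, under a log-concave prior, a sequential denoiser that passes low-degree calibration tests is nearly Bayes optimal.

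## I. Introduction

Fitting a probability model to high-dimensional data underlies compression, denoising and generative modeling. A fitted density $\hat p$ is usually scored by its log loss per coordinate. If $X\sim p$ has differential entropy $h(p)$, this loss is

$$\frac1d\,\mathbb E[-\log\hat p(X)]=\frac{h(p)}d+\frac{D(p\|\hat p)}d. \tag{1}$$

We ask whether, for every log-concave $p$, an efficient algorithm can estimate the first term and make the second arbitrarily small.

A special case has a longer history. If $p$ is uniform on a convex body $\mathcal K$, then $e^{h(p)/d}=\mathrm{vol}(\mathcal K)^{1/d}$ is the *volume radius*. Lovász asked whether the volume can be computed quickly from random points alone. Eldan [1] proved that it cannot, and asked whether the volume radius can be estimated instead.

The slicing theorem of Klartag and Lehec [2], in the entropic form of Bobkov and Madiman [3], gives a partial answer. A fitted Gaussian makes the second term of (1) at most an absolute constant, and so determines the volume radius up to a constant factor. This error does not vanish: for a cube it is $\frac12\log(\pi e/6)$ per coordinate. To our knowledge, no polynomial-time algorithm was known to reach arbitrarily small error.

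### A. Related work

Log-concave density estimation has mostly been studied in total variation or Hellinger distance. The sample bounds of Diakonikolas, Kane and Stewart [4] are at least exponential in $d$, and Kur, Dagan and Rakhlin [5] showed that exponential growth is necessary. Goyal and Rademacher [6] proved an earlier lower bound for convex bodies. The maximum likelihood estimator can be computed in time polynomial in the sample size [7], but it is subject to the same sample lower bounds. A recent preprint [8] compares learning a distribution with learning its score, and treats a class containing the smooth strongly log-concave densities.

Accurate denoisers yield accurate density models [9], [10]. The difficulty is to learn the denoisers. Gatmiry, Kelner and Lee [11] do this for Gaussian mixtures by piecewise polynomial regression.

We borrow three techniques. Our training criterion is a sequential form of low-degree multicalibration, enforced by the usual boosting procedure [12], [13]. Our estimate for the posterior covariance is a variant of Guan's argument [14] (see also [15]) and uses an inequality of Klartag [16]. Our approximation lemma extends the noise operator to complex parameters, as in the work of Mendel and Naor [17] and of Eskenazis and Ivanisvili [18].

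### B. Sequential denoising framework

Reveal a sample gradually through Gaussian noise, and at each step forecast the sample from what has been seen. Subtracting the Bayes forecast from the observations leaves a Brownian motion, called the innovation. For a log-concave prior, the next Bayes forecast is close to a Lipschitz function of the past innovation. It is therefore close to a low-degree polynomial of the innovation.

A learner only has its own forecasts, so its estimate of the innovation is off by a vector of length proportional to $\sqrt d$. Such a shift can destroy a polynomial approximation, and the resulting errors feed into later steps. We show that calibration prevents this. It makes the estimated innovation match low-degree Gaussian moments. It also keeps forecast errors from concentrating in the few directions where the approximating polynomial is steep.

### C. Our contribution

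Running time counts arithmetic operations, samples and Gaussian random draws.

**Theorem I.1.** *Let $d\ge2$ and $0<\varepsilon<1/2$. Given samples from any log-concave density $p$ on $\mathbb R^d$, with unknown covariance $\Sigma$, an algorithm running in time*

$$d^{\,\exp(O(\log^2(1/\varepsilon)))}$$

*returns, with probability at least $0.9$:*

1. *a sampler, with the same time bound, for a density $\hat p$ satisfying $D(p\|\hat p)\le\varepsilon d$;*
2. *a number $\hat h$ with $|\hat h-h(p)|\le\varepsilon d$;*
3. *a polynomial map $\hat Q$, of degree depending only on $\varepsilon$, such that a standard Gaussian vector $G$ and $X\sim p$ can be coupled with $\mathbb E|\Sigma^{-1/2}(X-\hat Q(G))|^2\le\varepsilon d$.*

Section II proves that calibrated forecasts are nearly Bayes optimal. Section III turns them into a density and a transport map, and shows how to compute them. Section IV completes the proof and gives the consequence for volume. Section V discusses limitations.

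## II. General calibration theorem

### A. Problem setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random vector $U$. The letters $C,c$ and all $O(\cdot)$ terms stand for absolute constants.

Let $X$ have a log-concave density, let $W$ be an independent Brownian motion, and put $Y_t=tX+W_t$. Let $m_t=m_t(Y_t)$ and $A_t$ be the conditional mean and covariance of $X$ given $(Y_s)_{s\le t}$. This is Eldan's stochastic localization [19]; see also [15, Section 2]. We use the following standard facts.

* The conditional law is $t$-strongly log-concave. The Jacobian of $y\mapsto m_t(y)$ is the conditional covariance, and $0\preceq A_t\preceq I/t$.
* The innovation $B_t=Y_t-\int_0^t m_s\,ds$ is a Brownian motion in the filtration of $Y$. If $\kappa$ is the conditional third central moment tensor, then
$$dm_t=A_t\,dB_t,\qquad d(A_t)_{ab}=\sum_c\kappa_{abc}\,dB_t^c-(A_t^2)_{ab}\,dt. \tag{2}$$
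* A $t$-strongly log-concave law with covariance at most $\lambda I$ satisfies [16, Theorem 1.3]
$$\operatorname{Var}f\le\sqrt{\lambda/t}\;\mathbb E|\nabla f|^2. \tag{3}$$
* Borell's inequality gives $\mathbb P(|X|>x\|X\|)\le Ce^{-cx}$, and the same holds for each coordinate.

All parameters are determined by $d$ and a sufficiently large integer $T$:

$$M=T^{21},\quad \Delta=M^{-2},\quad q=\lceil60\log(3M^3)\rceil,\quad k=(2/\Delta)^{12q},$$

$$K=4qk+1,\quad R=(dK)^{10},\quad \delta=\Delta R^{-C_1K},\quad n=T/\delta,\quad t_i=i\delta.$$

Here $C_1$ is a large absolute integer. Note that $\log K=O(\log^2T)$.

**Assumption 1.** $(1-\Delta)I\preceq\operatorname{Cov}X\preceq I$ and $|\mathbb EX|^2\le\Delta$.

**Definition II.1 (Calibration).** For $0\le i<n$, let the forecast $\hat m_i\in\mathbb R^d$ be a function of $Y_{t_0},\dots,Y_{t_i}$ with $|\hat m_i|\le R$. The forecasts are *calibrated* if

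$$\big|\mathbb E[w\,(X-\hat m_i)_c]\big|\le\delta^2 \tag{4}$$

for every $i$, every coordinate $c$, and every monomial $w$ of degree at most $K$ in the coordinates of $Y_{t_0},\dots,Y_{t_i},\hat m_0,\dots,\hat m_i$.

The tests may involve the current forecast $\hat m_i$. We write

$$r_i=X-\hat m_i,\qquad e_i=m_{t_i}-\hat m_i$$

for the residual and the error. Our goal is to bound $\|e_i\|$.

### B. The posterior at low signal-to-noise ratio

**Lemma II.2.** *If $A_0\preceq I$, then $\mathbb E\operatorname{tr}A_t^2\le Cd$ for all $t$. For $t\le1$,*

$$\|m_t-B_t\|^2\le|\mathbb EX|^2+t\operatorname{tr}(I-A_0)+Ct^{5/4}d. \tag{5}$$

*Proof.* Work in an eigenbasis of $A_t$, with eigenvalues $\lambda_a$. Fix $c$. Let $H$ have entries $\kappa_{abc}$ when $\lambda_a,\lambda_b\le\lambda_c$, and zero otherwise. The conditional marginal on these coordinates is $t$-strongly log-concave. Writing $\bar X=X-m_t$ and using subscripts for conditioning, (3) gives

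$$\|H\|_F^4=\big(\mathbb E_t[\bar X_c\,\bar X^{\mathsf T}H\bar X]\big)^2\le\lambda_c\operatorname{Var}_t(\bar X^{\mathsf T}H\bar X)\le4\lambda_c^{5/2}t^{-1/2}\|H\|_F^2. \tag{6}$$

Let $f$ vanish on $(-\infty,1]$ and satisfy $f''(x)=\min\{(x-1)_+,1\}^{382}$. Put $g(t)=d^{-1}\mathbb E\operatorname{tr}f(A_t)$, and apply Itô's formula using (2). The martingale term has mean zero because $X$ has all moments, and the drift $-A_t^2$ contributes a nonpositive amount. The second-order term is

$$\frac12\sum_{a,b,c}\frac{f'(\lambda_a)-f'(\lambda_b)}{\lambda_a-\lambda_b}\,\kappa_{abc}^2 .$$

Each divided difference is at most $f''(\max\{\lambda_a,\lambda_b,\lambda_c\})$. By the symmetry of $\kappa$ and (6),

$$g'(t)\le\frac6{d\sqrt t}\,\mathbb E\sum_cf''(\lambda_c)\lambda_c^{5/2}.$$

For $4\le x\le1/t$ we have $f(x)\ge x^2/8$, so $f''(x)x^{5/2}\le8f(x)/\sqrt t$. For $x\le4$ we have $f''(x)x^{5/2}\le Cf(x)^{191/192}$. Jensen's inequality yields

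$$g'\le\frac{48}t\,g+\frac C{\sqrt t}\,g^{191/192}.$$

Thus $v=t^{-48}g$ satisfies $v'\le Ct^{-3/4}v^{191/192}$.

For the initial condition, note that $f(x)\le(x-1)_+^{384}$ and $A_0\preceq I$. The Burkholder–Davis–Gundy inequality applied to (2) bounds $g(t)$ near zero by $t^{192}$ times a constant depending on the law of $X$. Hence $v(0+)=0$. Integrating gives $v^{1/192}\le Ct^{1/4}$, that is, $g^{1/192}\le C\sqrt t$.

Since $(x-1)_+^2\le C(f(x)^{1/192}+f(x))$, we obtain

$$\mathbb E\operatorname{tr}(A_t-I)_+^2\le C\sqrt t\,d\qquad(t\le1).$$

This proves $\mathbb E\operatorname{tr}A_t^2\le Cd$ for $t\le1$, and $A_t\preceq I/t$ covers $t\ge1$. By (2), $\mathbb E\operatorname{tr}(I-A_t)\le\operatorname{tr}(I-A_0)+Ctd$. Finally, $(x-1)^2\le(x-1)_+^2+(x-1)_++(1-x)$ for $x\ge0$. Therefore

$$\mathbb E\|A_t-I\|_F^2\le Ct^{1/4}d+\operatorname{tr}(I-A_0),$$

and (5) follows from the Itô isometry. ∎

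Under Assumption 1, the lemma and the identity $Y_t-B_t=\int_0^tm_s\,ds$ give

$$\|m_t-m_s\|\le C\sqrt{|t-s|\,d},\qquad \|m_t-Y_t\|\le CM^{-5/8}\sqrt d\quad\text{for }t\le1/M. \tag{7}$$

### C. Polynomial approximation with control of the Jacobian

Let $J=T/\Delta$ and $N=dJ$. View $\mathbb R^N$ as $J$ blocks of $d$ coordinates, indexed from zero, and let $\gamma=\mathcal N(0,\Delta I_N)$. Write $\partial_lF$ for the Jacobian of $F$ in block $l$. For a $d\times d$ matrix-valued function $G$, define

$$[G]_\nu=\big(d^{-1}\,\mathbb E_\gamma\operatorname{tr}(G^*G)^{\nu/2}\big)^{1/\nu}.$$

We need an approximation that almost preserves this norm of the Jacobian for large $\nu$.

**Lemma II.3.** *Let $F:\mathbb R^N\to\mathbb R^d$ be $L_l$-Lipschitz in block $l$. There is a polynomial $P$ of degree at most $k$, depending only on the blocks on which $F$ depends, such that*

$$\|F-P\|_{L^2(\gamma)}^2\le4\Delta^3d\sum_lL_l^2,\qquad[\partial_lP]_{4q}\le(1+\Delta)L_l.$$

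*Proof.* Put $\nu=4q$. Fix $l$, and let $G=\partial_lF=\sum_aG_a$ be the decomposition by Hermite degree. For complex $|\theta|\le1$, set $U_\theta G=\sum_a\theta^aG_a$. Orthogonality gives $[U_\theta G]_2\le L_l$. For real $\theta$, Mehler's formula writes $U_\theta$ as an average, so $[U_\theta G]_\infty\le L_l$.

The norms $[\cdot]_\nu$ form a complex interpolation scale [20], and $\tanh$ maps the strip $|\operatorname{Im}w|<\pi/4$ onto the unit disc. The three lines theorem on each half of this strip gives

$$[U_{\tanh w}G]_\nu\le L_l\qquad\text{for }|\operatorname{Im}w|\le\pi/(2\nu).$$

Thus $[U_{\psi(\zeta)}G]_\nu\le L_l$ for $|\zeta|<1$, where $\psi(\zeta)=\tanh(\frac2\nu\operatorname{artanh}\zeta)$.

Write $\psi(\zeta)^a=\sum_{b\ge a}c_{ab}\zeta^b$, with real coefficients. Cauchy's estimate gives

$$|c_{ab}|\le1,\qquad\Big[\sum_{a\le b}c_{ab}G_a\Big]_\nu\le L_l.$$

Let $\rho=1-\Delta^2$ and choose $\zeta_0\in(0,1)$ with $\psi(\zeta_0)=\rho$. Then

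$$1-\zeta_0\ge\Big(\frac{1-\rho}{1+\rho}\Big)^{\nu/2}\ge(\Delta/2)^\nu.$$

As $k=(2/\Delta)^{3\nu}$, it follows that $\sum_{b\ge k}\zeta_0^b\le\Delta$. The multiplier $\mu_a=\sum_{a\le b<k}c_{ab}\zeta_0^b$ therefore vanishes for $a\ge k$ and satisfies

$$|\mu_a-\rho^a|\le\Delta,\qquad\Big[\sum_a\mu_aG_a\Big]_\nu\le(1+\Delta)L_l.$$

Define $P=F_0+\sum_{a\ge1}\mu_{a-1}F_a$. Then $\partial_lP=\sum_a\mu_aG_a$, which proves the second claim. Also $|1-\mu_{a-1}|\le2\Delta\sqrt a$. The first claim follows from

$$\sum_aa\|F_a\|_{L^2(\gamma)}^2=\Delta\sum_l\mathbb E_\gamma\|\partial_lF\|_F^2\le\Delta d\sum_lL_l^2.\qquad∎$$

### D. Calibrated innovations

From now on, Assumption 1 holds and the forecasts are calibrated. Step $i$ belongs to block $l$ if $l\Delta\le t_i<(l+1)\Delta$. Let $\iota_i:\mathbb R^d\to\mathbb R^N$ place a vector in that block. The estimated innovation $\xi_i=Y_{t_{i+1}}-Y_{t_i}-\delta\hat m_i$ has two representations:

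$$\xi_i=W_{t_{i+1}}-W_{t_i}+\delta r_i=B_{t_{i+1}}-B_{t_i}+\int_{t_i}^{t_{i+1}}(m_s-\hat m_i)\,ds. \tag{8}$$

Define

$$z_i=\sum_{a<i}\iota_a\xi_a,\qquad u_i=\sum_{a<i}\iota_a(B_{t_{a+1}}-B_{t_a}),\qquad x_i=z_i+u_n-u_i.$$

The hybrids $x_i$ run from $x_0=u:=u_n\sim\gamma$ to the observable vector $x_n=z:=z_n$. For a polynomial $\Psi$ on $\mathbb R^N$, put $\Psi_i(x)=\mathbb E\Psi(x+u_n-u_i)$. Then $\Psi_i(z_i)$ is the conditional expectation of $\Psi(x_i)$ given the observations up to $t_i$.

Call a polynomial *moderate* if its degree is at most $K$ and its coefficients have absolute sum $R^{O(K)}$. Differentiation and the operation $\Psi\mapsto\Psi_i$ preserve this property. So does rewriting $\Psi(z_i)$ in the variables of Definition II.1. By Borell's inequality, the $L^{O(K)}$ norms of $X,m_t,Y_t,z_i,x_i$ are $R^{O(1)}$. A moderate polynomial of these vectors thus has $L^8$ norm $R^{O(K)}$.

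Call a quantity *negligible* if its size is at most $R^{O(K)}\sqrt\delta$, with an implied constant independent of $C_1$. We fix $C_1$ so that every negligible quantity below is at most $R^{-2}$.

**Lemma II.4.** *For every moderate $\Psi$ and every $i$, the difference $\mathbb E\Psi(x_i)-\mathbb E\Psi(u)$ is negligible.*

*Proof.* The increment of $W$ in (8) is independent of $(z_i,r_i)$. Averaging over it and expanding gives

$$\mathbb E\Psi_{i+1}(z_{i+1})=\mathbb E\Psi_i(z_i+\delta\iota_ir_i)=\mathbb E\Psi_i(z_i)+\delta\,\mathbb E\langle\nabla\Psi_i(z_i),\iota_ir_i\rangle\pm R^{O(K)}\delta^2.$$

By (4), the middle term is at most $R^{O(K)}\delta^3$ in size. Sum over at most $T/\delta$ steps. ∎

The next lemma shows that the errors cannot concentrate in directions that a low-degree polynomial can identify. It is the reason the tests include the current forecast.

**Lemma II.5.** *Let $S$ be a moderate polynomial of degree at most $2qk$ whose values are positive semidefinite $d\times d$ matrices. Suppose $\mathbb E\|S(u)\|_F^2\le b$, where $b\ge1$. Then, summing over the steps of any one block,*

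$$\sum_i\delta\,\mathbb E\langle e_i,S(x_i)e_i\rangle\le3\sqrt{\Delta bd}.$$

*Proof.* Abbreviate $S_i=S_i(z_i)$. This matrix is positive semidefinite and is determined by the observations up to $t_i$. Since $e_i$ is the conditional mean of $r_i$,

$$\mathbb E\langle e_i,S(x_i)e_i\rangle=\mathbb E\langle e_i,S_ie_i\rangle\le\mathbb E\langle r_i,S_ir_i\rangle. \tag{9}$$

Let $V=\sum_iS_i\xi_i$ over the block, and let $V_i$ be the partial sum before step $i$. By (8),

$$\|V_{i+1}\|^2-\|V_i\|^2=2\delta\,\mathbb E\langle S_iV_i,r_i\rangle+\delta\,\mathbb E\|S_i\|_F^2+\delta^2\|S_ir_i\|^2.$$

In the variables of Definition II.1, $S_iV_i$ has degree at most $K$ and coefficient sum at most $nR^{O(K)}$. By (4), the first terms therefore have a negligible sum. So do the third terms. Jensen's inequality and Lemma II.4 give $\mathbb E\|S_i\|_F^2\le\mathbb E\|S(x_i)\|_F^2\le b+R^{-2}$. Hence $\|V\|^2\le2\Delta b$.

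Using (8) again,

$$\mathbb E\langle X,V\rangle=\sum_i\delta\,\mathbb E\langle r_i,S_ir_i\rangle+\sum_i\delta\,\mathbb E\langle S_i\hat m_i,r_i\rangle.$$

The last sum is negligible by (4). The left side is at most $\|X\|\,\|V\|\le2\sqrt{\Delta bd}$. Combine this with (9). ∎

### E. Calibration implies near optimality

Define the normalized error in block $l$ and its weighted sums by

$$a_l=\max\Big\{\frac1M,\ \max_{i\text{ in block }l}\frac{\|e_i\|}{\sqrt d}\Big\},\qquad s_j=\sum_{l<j}\frac{a_l}{\max\{l+1,M\}}.$$

**Lemma II.6.** *Let $M\le j\le J$ and $t=j\Delta$. Let $\phi:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, with $\|\phi(Y_t)\|\le R$. There is a moderate polynomial $P$ of degree at most $k$ in the first $j$ blocks such that*

$$\|\phi(Y_t)-P(u)\|\le CtM^{-5/8}\sqrt d,\qquad\|P(u)-P(z)\|\le t\,(1.1\,s_j+M^{-1})\sqrt d. \tag{10}$$

*Proof.* We first approximate $Y_t$ by a Lipschitz function of the blocks $u^{(l)}$ of $u$. Put $\tilde Y_0=0$ and

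$$\tilde Y_{l+1}=\tilde Y_l+u^{(l)}+\Delta\cdot\begin{cases}\tilde Y_l,&l<M,\\ m_{l\Delta}(\tilde Y_l),&l\ge M.\end{cases}$$

Let $D_l=\|Y_{l\Delta}-\tilde Y_l\|$. The map $m_{l\Delta}$ is $1/(l\Delta)$-Lipschitz, so (7) gives

$$D_{l+1}\le(1+\Delta)D_l+C\Delta M^{-5/8}\sqrt d\quad(l<M),$$

$$\frac{D_{l+1}}{l+1}\le\frac{D_l}l+\frac{C\Delta^{3/2}\sqrt d}{l+1}\quad(l\ge M).$$

Summing yields $D_j\le Ct(M^{-5/8}+\sqrt\Delta\log J)\sqrt d\le CtM^{-5/8}\sqrt d$.

Multiplying the Lipschitz constants of the steps shows that $F(u)=\phi(\tilde Y_j)$ is Lipschitz in block $l<j$ with constant

$$L_l=\frac{1.01\,j}{\max\{l+1,M\}}.$$

Take $P$ from Lemma II.3. Since $\sum_lL_l^2\le3j^2/M$, we have $\|F(u)-P(u)\|\le4tM^{-3/2}\sqrt d$. This proves the first bound in (10). Moreover $\|P(u)\|\le2R$, so the Hermite expansion shows that the coefficient sum of $P$ is $R^{O(k)}$.

For the second bound, let step $i$ lie in block $l<j$. By (8),

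$$x_{i+1}-x_i=\iota_i\Big(\delta e_i+\int_{t_i}^{t_{i+1}}(m_s-m_{t_i})\,ds\Big).$$

By (2) and the Burkholder–Davis–Gundy inequality, the integral has $L^4$ norm at most $R^{O(1)}\delta^{3/2}$. Taylor's formula then gives

$$\|P(x_{i+1})-P(x_i)\|\le\delta\,\|\partial_lP(x_i)e_i\|+R^{O(K)}\delta^{3/2}. \tag{11}$$

Put $G=\partial_lP/L_l$ and $S=(G^{\mathsf T}G)^q$. By Lemma II.3, Lemma II.5 applies with $b=(1+\Delta)^{4q}d$. For every vector $e$, the spectral theorem gives $|Ge|^2\le|e|^{2-2/q}\langle e,Se\rangle^{1/q}$. Average over the block and apply Hölder's inequality:

$$\frac\delta\Delta\sum_i\|G(x_i)e_i\|^2\le(a_l^2d)^{1-1/q}\big(3M(1+\Delta)^{2q}d\big)^{1/q}\le(1+\Delta)^2(3M^3)^{1/q}a_l^2d.$$

The last step uses $a_l\ge1/M$. By the choice of $q$, the right side is at most $(1.03\,a_l)^2d$. The main terms of (11) in block $l$ therefore sum to at most

$$1.03\,\Delta L_la_l\sqrt d\le\frac{1.1\,t\,a_l\sqrt d}{\max\{l+1,M\}}.$$

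The remainders in (11) have a negligible sum, and steps in blocks $l\ge j$ leave $P(x_i)$ unchanged. Summing over $l<j$ finishes the proof. ∎

**Theorem II.7.** *Under Assumption 1, calibrated forecasts satisfy $s_J\le C/T$ and*

$$\|m_{t_i}-\hat m_i\|\le C\sqrt d/T\qquad\text{for all }i<n.$$

*Proof.* Let $v$ be a moderate vector polynomial in the variables tested at step $i$. By (4), $\mathbb E\langle v-\hat m_i,e_i\rangle=\mathbb E\langle v-\hat m_i,r_i\rangle$ is negligible. Expanding $\|m_{t_i}-v\|^2$ gives

$$\|e_i\|\le\|m_{t_i}-v\|+2/R. \tag{12}$$

If $i$ lies in a block $j<M$, take $v=Y_{t_i}$. Then (7) gives $a_j\le CM^{-5/8}$.

Now let $i$ lie in a block $j\ge M$, and put $t=j\Delta$. The Jacobian of $m_t$ lies between $0$ and $I/t$, so $\phi(y)=2t\,m_t(y)-y$ is $1$-Lipschitz. Also $\|\phi(Y_t)\|\le CT\sqrt d\le R$. Take $P$ from Lemma II.6 and set

$$v=\frac{Y_t+P(z)}{2t}.$$

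This is admissible in (12) because $P$ uses only completed blocks. Since $m_t-v=(\phi(Y_t)-P(z))/(2t)$, bounds (7) and (10) give

$$a_j\le b_0+0.55\,s_j,\qquad b_0=CM^{-5/8}. \tag{13}$$

We show by induction that $a_j\le3b_0(\max\{j,M\}/M)^{0.55}$. The case $j<M$ was treated above. For $j\ge M$, the induction hypothesis and comparison with an integral give

$$0.55\,s_j\le3b_0\big(0.55+(j/M)^{0.55}-1\big).$$

Substituting into (13) closes the induction. As $J/M=TM$, both $s_J$ and all the $a_j$ are at most

$$CM^{-5/8}(TM)^{0.55}=CM^{-3/40}T^{0.55}\le C/T.\qquad∎$$

**Remark 1.** The constant in (13) matters. Errors start at size $M^{-5/8}$ and are amplified by $(TM)^{0.55}$. The argument closes because Lemma II.3 loses almost nothing, and because subtracting the observable term $y/(2t)$ halves the Lipschitz constant of $m_t$.

## III. Calibration and density estimation

### A. From forecasts to a density

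The forecasts describe $X$ down to noise level $T^{-1/2}$. We first show that the finer scales carry little entropy.

**Lemma III.1.** *Under Assumption 1, if $Z$ is an independent standard Gaussian and $0<\sigma\le1/2$, then $h(X+\sigma Z)-h(X)\le C\sigma^{1/3}d$.*

*Proof.* After whitening $X$, the noise has covariance at most $4\sigma^2I$. Adding independent noise increases entropy. It therefore suffices to treat centered $X$ with identity covariance and $\sigma\le1$.

The vector $U=X+\sigma Z$ has a smooth density $e^{-\Phi}$ with $\Phi$ convex. Let $\mathcal I=\|\nabla\Phi(U)\|^2$ be its Fisher information. Integration by parts gives

$$\mathbb E\langle\nabla\Phi(U),U\rangle=d,\qquad\mathbb E\langle\nabla\Phi(U),Z\rangle=\sigma\mathcal I.$$

Take a copy $(m'_t,B'_t)$ of $(m_t,B_t)$ that is independent of $X$, and realize $Z$ as $B'_t/\sqrt t$. Two applications of Jensen's inequality give $\mathbb E\Phi(m'_t)\le\mathbb E\Phi(X)\le\mathbb E\Phi(U)$. By convexity, $\mathbb E\langle\nabla\Phi(U),m'_t-U\rangle\le0$. Together with (5), this yields

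$$\sqrt t\,\sigma\mathcal I=\mathbb E\langle\nabla\Phi(U),B'_t\rangle\le d+Ct^{5/8}\sqrt{\mathcal Id}.$$

Choosing $t=\sigma^{4/3}$ gives $\mathcal I\le C\sigma^{-5/3}d$. Now integrate de Bruijn's identity $\frac{d}{d\sigma}h(X+\sigma Z)=\sigma\mathcal I$ from zero. ∎

**Remark 2.** This lemma implies the entropic form of the slicing theorem. That theorem was derived in [2] from Guan's estimate, of which Lemma II.2 is a variant.

Define a sampler as follows. Starting from $y_0=0$, draw

$$y_{i+1}\sim\mathcal N\big(y_i+\delta\hat m_i(y_0,\dots,y_i),\ \delta I\big),$$

and output a draw from $\mathcal N(y_n/T,I/T)$. Let $\hat p$ be the density of the output, and set

$$H=\frac d2\log\frac{2\pi e}T+\frac12\sum_{i<n}\delta\,\|r_i\|^2. \tag{14}$$

**Lemma III.2.** $h(X)\le\mathbb E[-\log\hat p(X)]\le H\le h(X)+CT^{-1/6}d$.

*Proof.* The first inequality is the nonnegativity of KL divergence.

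The second is the variational bound for diffusion models [9]. Given $X=x$, the KL divergence of the observation path $(Y_{t_i})_{i\le n}$ from the sampler's path is $\frac12\sum_i\delta\,\mathbb E[|r_i|^2\mid X=x]$. The expected negative log density of the final Gaussian at $x$ is $\frac d2\log(2\pi e/T)$. By Jensen's inequality, $-\log\hat p(x)$ is at most their sum.

For the third, the I-MMSE identity [21] states that

$$h(X+T^{-1/2}Z)=\frac d2\log\frac{2\pi e}T+\frac12\int_0^T\|X-m_t\|^2dt.$$

The integrand is nonincreasing and at most $d$, so its left Riemann sum exceeds the integral by at most $\delta d$. Also $\|r_i\|^2=\|X-m_{t_i}\|^2+\|e_i\|^2$. Theorem II.7 gives $H\le h(X+T^{-1/2}Z)+Cd/T$. Apply Lemma III.1. ∎

### B. A polynomial transport map

Let $(\chi_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma)$, and define

$$Q=\sum_{|\alpha|\le k}\mathbb E[X\chi_\alpha(z)]\,\chi_\alpha. \tag{15}$$

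The coefficients are expectations of quantities that the learner can observe.

**Lemma III.3.** $\|X-Q(u)\|\le C\sqrt{d/T}$.

*Proof.* Apply Lemma II.6 with $j=J$ and $\phi(y)=y$, and put $Q^*=P/T$. We have $s_J\le C/T$ and $\|X-Y_T/T\|=\sqrt{d/T}$. Hence both $\|X-Q^*(u)\|$ and $\|X-Q^*(z)\|$ are at most $C\sqrt{d/T}$.

Let $\Psi$ be a vector polynomial of degree at most $k$ with $\|\Psi(u)\|=1$. Applying Lemma II.4 to $\langle Q^*,\Psi\rangle$ and to $|\Psi|^2$ gives

$$\mathbb E\langle(Q-Q^*)(u),\Psi(u)\rangle\le\mathbb E\langle X-Q^*(z),\Psi(z)\rangle+R^{-2}\le C\sqrt{d/T}.$$

Take the supremum over $\Psi$ and use the triangle inequality. ∎

### C. Implementation

We construct the forecasts in order, using the boosting procedure of [12], [13]. Training paths are obtained by drawing $X$ and simulating $W$. Let $\tau=\delta^2$. At step $i$, start from $\hat m_i=0$ and repeat:

1. With fresh paths, estimate every expectation in (4) to within $\tau/4$.
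2. Stop if all estimates have absolute value at most $3\tau/4$.
3. Otherwise choose a violating pair $(w,c)$. Add $\pm\tau w/(2R^{2K})$ to coordinate $c$ of $\hat m_i$, with the sign of the estimate. Project the result onto the ball of radius $R$.

**Lemma III.4.** *Under Assumption 1, with probability at least $0.99$ this procedure returns calibrated forecasts in time $R^{O(K^2)}$. The forecasts can be evaluated within the same bound.*

*Proof.* Every variable occurring in a monomial has $L^{2K+2}$ norm at most $R$. Hence $\mathbb Ew^2\le R^{2K}$, and each quantity averaged in step 1 has variance $R^{O(K)}$.

Suppose the estimates are accurate. A chosen pair then has true correlation at least $\tau/2$ in absolute value. The additive update lowers $\|X-\hat m_i\|^2$ by at least $\tau^2/(4R^{2K})$. Projection can increase the loss only when $|X|>R$. By Borell's inequality, the expected increase is at most

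$$4\,\mathbb E\big[|X|^2\mathbf 1_{|X|>R}\big]\le Cd\,e^{-cR/\sqrt d}\le\frac{\tau^2}{8R^{2K}}.$$

The initial loss is at most $2d$, so there are at most $16dR^{2K}/\tau^2$ updates for each $i$. On stopping, (4) holds.

There are $n=R^{O(K)}$ steps, and each has at most $(2nd+1)^K=R^{O(K^2)}$ monomials. By Chebyshev's inequality and a union bound, $R^{O(K^2)}$ fresh paths per round make all estimates accurate with probability at least $0.99$. To evaluate the forecasts on a path, replay the stored updates once, in order. ∎

## IV. Results

### A. Density, entropy and transport

*Proof of Theorem I.1.* Take $T=\lceil(C/\varepsilon)^6\rceil$ with $C$ large. One-dimensional log-concave marginals have bounded standardized fourth moments. The empirical mean and covariance of $\mathrm{poly}(d,M)$ samples therefore give, with probability at least $0.99$, an affine change of variables after which Assumption 1 holds. This change preserves KL divergence and shifts entropy by a known log determinant.

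Compute calibrated forecasts by Lemma III.4. Lemma III.2 gives part 1. Estimating (14) by a sample average over $R^{O(1)}$ fresh paths gives part 2, again by Lemma III.2.

For part 3, estimate the coefficients in (15) with total squared error at most $d/T$. There are $R^{O(K)}$ of them, each the mean of a variable with variance $R^{O(K)}$, so $R^{O(K)}$ paths suffice. Lemma III.3 supplies the coupling, with $G=u/\sqrt\Delta$. Finally, undo the affine change.

Each of the four randomized stages fails with probability at most $0.01$. The total time is $(dK)^{O(K^2)}$, and $K=\exp(O(\log^2(1/\varepsilon)))$. ∎

### B. Volume from random points

**Corollary IV.1.** *For every fixed $\varepsilon>0$, the volume radius of a convex body $\mathcal K\subset\mathbb R^d$ can be approximated within a factor $1+\varepsilon$, with probability at least $0.9$, in time polynomial in $d$ from uniform random points alone.*

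*Proof.* The uniform density on $\mathcal K$ is log-concave and has entropy $\log\mathrm{vol}(\mathcal K)$. We may assume $\varepsilon<1/2$. Apply Theorem I.1 with accuracy $\log(1+\varepsilon)$ and return $e^{\hat h/d}$. ∎

No scheme can be polynomial in both $d$ and $1/\varepsilon$. Taking $\varepsilon=1/d$ would approximate the volume within a constant factor from polynomially many points, contradicting [1].

## V. Discussion

Log-concave densities require exponentially many samples to learn in total variation, yet they can be learned to any fixed accuracy per coordinate in polynomial time. The algorithm only reduces a squared denoising error until no low-degree test improves it. Log-concavity is what makes every such stopping point nearly Bayes optimal.

The result establishes tractability but is not a practical method, since the exponent of $d$ is quasi-polynomial in $1/\varepsilon$ with large constants. The quasi-polynomial dependence comes from the degree in Lemma II.3. A version of that lemma with degree polynomial in $q$ and $1/\Delta$ would give running time $d^{\mathrm{poly}(1/\varepsilon)}$. Our KL and transport guarantees also concern two different fitted models, neither of which need be log-concave. Finding a log-concave fit in polynomial time remains open.
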